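# A short proof of the closed-loop guarantees for robust adaptive MPC with control contraction metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sasfi, Zeilinger and Köhler proposed a robust adaptive model predictive control (MPC) scheme for nonlinear continuous-time systems. Given a control contraction metric on the constraint set, terminal ingredients and initial feasibility, their main theorem asserts recursive feasibility, constraint satisfaction and convergence of the nominal trajectories. We give a short, self-contained proof in the same setting, in which geodesics, optimizers and closed-loop solutions are taken to exist. The main step is to move the whole geodesic with the true dynamics, so that the model mismatch enters only at the nominal state. One derivative of a length then replaces the original perturbation estimates, and the Lipschitz constants in the tube dynamics may be set to zero. For constraints whose tightening constant vanishes, we state as an assumption a property that the original proof also uses. An example shows that the theorem is false if this property is dropped.

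## 1 Introduction

A tube-based predictive controller plans a nominal trajectory and relies on feedback to keep the true state near it. Its guarantees rest on a bound for the distance between the two. Sasfi, Zeilinger and Köhler [1] obtained such a bound from a control contraction metric (CCM) and combined it with set-membership estimation in a robust adaptive MPC (RAMPC) scheme. This paper simplifies the proof of their main result [1, Thm. 12].

#### Tubes based on contraction metrics

Contraction analysis [2] and CCMs [3] turn a pointwise matrix inequality into the decay of a Riemannian distance. In [4], the disturbance enters at the true state and is bounded uniformly. In [5], it is interpolated along the geodesic between the nominal and the true state.

The proof in [1] interpolates both the disturbance and the parameter. The mismatch is then spread over the geodesic and has to be compared with its value at the nominal state. This comparison takes up most of the appendix of [1] and produces constants $L_{\mathbb D}$, $L_{\mathrm G,i}$ that reduce the contraction rate. Such reductions also appear in the later schemes [6,7]. The recent work [8] replaces geodesics by arbitrary curves, again with an interpolated disturbance, but treats discrete-time systems without parameter adaptation.

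#### Defect estimates

A classical estimate, going back to Dahlquist and Lozinskii, bounds the error of an approximate solution of a differential equation [9, Sec. I.10]. It uses the logarithmic norm of the Jacobian of the *true* vector field and the defect along the *approximate* solution. Related Gronwall estimates on Riemannian manifolds are given in [10]. We borrow this viewpoint and regard the nominal prediction as an approximate solution of the true system.

#### Contribution

The proof rests on two observations.

First, the CCM condition of [1] holds for every admissible parameter and disturbance, and hence for the true ones. Moving the entire geodesic with the true vector field therefore shortens it at the full rate. Only a gap at the nominal end remains, and this gap is exactly the mismatch term in the tube dynamics.

Second, the CCM condition is available only on the constraint set. If the state lay outside the tube by a small amount $e$, only a piece of the geodesic of length $e$ could be outside this set. Hence $\dot e\le Ce$, and $e$ cannot become positive.

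We obtain all three conclusions of [1, Thm. 12] for arbitrary non-negative $L_{\mathbb D}$, $L_{\mathrm G,i}$, including the original values and zero. The hypotheses are those of [1], with its treatment of zero tightening constants made explicit (Assumption 2). No result of [1] is invoked. The constraint-tightening argument follows [1, Prop. 5], and the shifted candidate and cost decrease are standard in MPC [11]. These steps are proved here as well.

#### Outline

Section 2 specifies the system and the controller. Section 3 contains the complete proof. Section 4 gives two scalar examples, and Section 5 concludes.

#### Notation

We write $\|x\|_M=\sqrt{x^\top Mx}=\|M^{1/2}x\|$ and $\langle A\rangle=A+A^\top$. The $i$-th entry of $x$ is $[x]_i$, and $\operatorname{vert}\Theta$ is the vertex set of a polytope $\Theta$. A dot denotes a time derivative, and a prime denotes a derivative with respect to the curve parameter $s$.

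## 2 Preliminaries

This section recalls the system (Sec. 2.1), the feedback (Sec. 2.2) and the MPC scheme (Sec. 2.3) of [1].

### 2.1 Problem setup

The system is
$$
\dot x=f_{\mathrm w}(x,u,\theta,d)=f(x)+B(x)u+G(x,u)\theta+E(x)d, \tag{1}
$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $f_{\mathrm w}$ continuously differentiable. The unknown constant $\theta$ lies in a polytope $\Theta_0\subset\mathbb R^p$. The piecewise continuous disturbance $d(t)$ lies in a polytope $\mathbb D\ni0$. The pair $(x,u)$ must remain in the compact set
$$
\mathbb Z=\{(x,u)\mid h_j(x,u)\le0,\ j=1,\dots,r\},
$$
where the $h_j$ are continuously differentiable. For a nominal parameter $\bar\theta\in\Theta_0$, the stage cost is
$$
\ell(z,v,\bar\theta)=\|z-z_{\mathrm{ref}}(\bar\theta)\|_Q^2+\|v-v_{\mathrm{ref}}(\bar\theta)\|_R^2, \tag{2}
$$
where $Q,R\succ0$ and $(z_{\mathrm{ref}}(\bar\theta),v_{\mathrm{ref}}(\bar\theta))\in\mathbb Z$ is a nominal steady state.

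The parameter set is updated at the times $t_k=kT_{\mathrm s}$. Let $y(t)$ be a measurement of the right-hand side of (1), with error in a polytope $\mathbb D_\epsilon$. The set $\Theta_{k+1}$ is the intersection of $\Theta_k$ with the sets
$$
\{\vartheta\mid y(t)-f_{\mathrm w}(x(t),u(t),\vartheta,0)\in E(x(t))\mathbb D+\mathbb D_\epsilon\}
$$
for finitely many $t\in[t_k,t_{k+1})$. Each of these sets is an affine preimage of a polytope and contains $\theta$. Hence the $\Theta_k$ are polytopes with
$$
\theta\in\Theta_{k+1}\subseteq\Theta_k. \tag{3}
$$

### 2.2 Control contraction metrics

**Assumption 1.** There are a smooth positive definite matrix function $M$ and a continuous matrix function $K$ on $\mathbb R^n$, and a rate $\rho_{\mathrm c}>0$, such that
$$
S(x,u,\theta,d):=\dot M+\langle MA_{\mathrm{cl}}\rangle\preceq-2\rho_{\mathrm c}M\quad\text{on }\mathbb Z\times\Theta_0\times\mathbb D. \tag{4}
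$$
Here $\dot M=\sum_i[f_{\mathrm w}]_i\,\partial M/\partial[x]_i$ and $A_{\mathrm{cl}}=\partial_xf_{\mathrm w}+(\partial_uf_{\mathrm w})K$.

The length of a curve $\gamma$ is $\int\|\gamma'\|_{M(\gamma)}\,\mathrm ds$. Let $V_\delta(x,z)$ be the least length of a piecewise smooth curve from $z$ to $x$. As in [1], a minimizer, called a geodesic, is assumed to exist.

We use three textbook facts (cf. [12, Chs. 3 and 7]): $V_\delta$ is a metric, it is at most the length of any piecewise $C^1$ curve joining its arguments, and a geodesic parametrized by arc length is smooth. Comparison with straight segments shows that $V_\delta$ is locally Lipschitz.

We always parametrize a geodesic from $z$ to $x$ by arc length. Thus $\gamma:[0,V]\to\mathbb R^n$, with $V=V_\delta(x,z)$ and $\|\gamma'\|_{M(\gamma)}=1$. Given a nominal input $v$, define
$$
\gamma^{\mathrm u}(s)=v+\int_0^sK(\gamma)\gamma'\,\mathrm d\tilde s,\qquad \xi=(\gamma,\gamma^{\mathrm u}),\qquad \kappa(x,z,v)=\gamma^{\mathrm u}(V). \tag{5}
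$$
The line integral does not depend on the parametrization, so $\kappa$ is the feedback of [1]. If there are several geodesics, any of them may be used.

With the constants
$$
c_j=\max_{\mathbb Z}\big\|\big(\partial_xh_j+(\partial_uh_j)K\big)M^{-1/2}\big\|, \tag{6}
$$
the tightened constraints for a tube scaling $\delta$ are
$$
h_j(z,v)+c_j\delta\le0,\qquad j=1,\dots,r. \tag{7}
$$
A constraint with $c_j=0$ is not tightened, on the understanding that the feedback does not affect it.

**Assumption 2.** If $c_j=0$, then $h_j(\xi(s))=h_j(z,v)$ whenever $(z,v,\delta)$ satisfies (7) and $0\le s\le\min\{\delta,V\}$.

This condition is void if all $c_j$ are positive. It holds, for instance, for input constraints when $K=0$. In [1] it is not listed as a hypothesis, but is asserted at the start of the proof of Proposition 5. It does not follow from (6), which concerns only points of $\mathbb Z$; for this reason [8] requires $c_j>0$. Section 4 shows that [1, Thm. 12] is false without it.

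### 2.3 RAMPC scheme

Fix any constants $L_{\mathbb D},L_{\mathrm G,1},\dots,L_{\mathrm G,p}\ge0$. The scheme of [1] is the particular choice in [1, (A.5), (A.7)]. Define
$$
\begin{aligned}
f_\delta(\delta,z,v,\Theta,\bar\theta)=-(\rho_{\mathrm c}-L_{\mathbb D})\delta+\max_{\substack{\vartheta\in\operatorname{vert}\Theta\\ d\in\operatorname{vert}\mathbb D}}\Big(&\sum_{i=1}^pL_{\mathrm G,i}\,|[\vartheta-\bar\theta]_i|\,\delta\\
&+\|G(z,v)(\vartheta-\bar\theta)+E(z)d\|_{M(z)}\Big).
\end{aligned} \tag{8}
$$
We call a prediction $(z_\tau,v_\tau,\delta_\tau,\bar\theta)$ on a time interval *admissible for* $\Theta$ if $\bar\theta\in\Theta_0$, the input $v$ is constant on each sampling interval, (7) holds at all times, and
$$
\dot z=f_{\mathrm w}(z,v,\bar\theta,0),\qquad \dot\delta=f_\delta(\delta,z,v,\Theta,\bar\theta). \tag{9}
$$

**Assumption 3.** There are a set $\mathbb X_{\mathrm f}\subseteq\mathbb R^n\times\mathbb R_{\ge0}\times\Theta_0\times2^{\mathbb R^p}$, a control law $k_{\mathrm f}$ and a continuous cost $\ell_{\mathrm f}\ge0$ with the following properties. For each $(z_0,\delta_0,\bar\theta,\Theta)\in\mathbb X_{\mathrm f}$, the solution of (9) on $[0,T_{\mathrm s}]$ with $v\equiv k_{\mathrm f}(z_0,\bar\theta)$ is admissible for $\Theta$, and
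$$
(z_{T_{\mathrm s}},\delta_{T_{\mathrm s}},\bar\theta,\Theta)\in\mathbb X_{\mathrm f}, \tag{10a}
$$
$$
\int_0^{T_{\mathrm s}}\ell(z_\tau,v,\bar\theta)\,\mathrm d\tau\le\ell_{\mathrm f}(z_0,\bar\theta)-\ell_{\mathrm f}(z_{T_{\mathrm s}},\bar\theta), \tag{10b}
$$
$$
(z_0,\hat\delta,\bar\theta,\hat\Theta)\in\mathbb X_{\mathrm f}\quad\text{for all }\hat\delta\in[0,\delta_0],\ \hat\Theta\subseteq\Theta. \tag{10c}
$$

Let $T_{\mathrm f}=NT_{\mathrm s}$ with an integer $N\ge1$. At time $t_k$, the controller solves
$$
\begin{aligned}
J_k=\min_{z,v,\delta,\bar\theta}\ &\int_0^{T_{\mathrm f}}\ell(z_\tau,v_\tau,\bar\theta)\,\mathrm d\tau+\ell_{\mathrm f}(z_{T_{\mathrm f}},\bar\theta)\\
\text{s.t. }\ &(z,v,\delta,\bar\theta)\text{ is admissible for }\Theta_k\text{ on }[0,T_{\mathrm f}],\\
&V_\delta(x(t_k),z_0)\le\delta_0,\qquad (z_{T_{\mathrm f}},\delta_{T_{\mathrm f}},\bar\theta,\Theta_k)\in\mathbb X_{\mathrm f}.
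\end{aligned} \tag{11}
$$
With a star marking the minimizer, it then applies
$$
u(t)=\kappa\big(x(t),z^\star_{t-t_k|t_k},v^\star_{t-t_k|t_k}\big),\qquad t\in[t_k,t_{k+1}). \tag{12}
$$
As in [1], it is part of the setting that (11) has a minimizer whenever it is feasible and that the closed loop has a solution. We need uniqueness of neither. The results apply to every absolutely continuous solution.

## 3 Theoretical analysis

We begin with two elementary properties of the tube scaling (Sec. 3.1). We then show that the true state stays in the tube (Sec. 3.2), deduce the main theorem (Sec. 3.3), and compare the argument with the original one (Sec. 3.4).

### 3.1 Tube scaling

All comparisons in time use the following standard form of Gronwall's inequality.

**Lemma 4.** *Let $e:[0,T]\to\mathbb R$ be absolutely continuous with $e(0)\le0$, and let $C,\eta>0$. If $\dot e\le Ce$ at almost every time at which $0<e<\eta$, then $e\le0$ on $[0,T]$.*

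**Proof.** Otherwise there are $a<b$ with $e(a)=0$ and $0<e<\eta$ on $(a,b]$. Then $\exp(-Ct)e(t)$ is non-increasing on $[a,b]$, so $e(b)\le0$, a contradiction. $\square$

The function $f_\delta$ is Lipschitz in $\delta$, uniformly in $(z,v)$, and non-negative at $\delta=0$. Lemma 4 with $e=-\delta$ therefore shows that $\delta_0\ge0$ implies $\delta_\tau\ge0$ along (9).

For $\delta\ge0$, the expression maximized in (8) is convex in $(\vartheta,d)$, so the maximum may be taken over all of $\Theta\times\mathbb D$. Hence, for polytopes $\hat\Theta\subseteq\Theta$ containing $\theta$ and for $d\in\mathbb D$,
$$
-\rho_{\mathrm c}\delta+\|G(z,v)(\theta-\bar\theta)+E(z)d\|_{M(z)}\le f_\delta(\delta,z,v,\hat\Theta,\bar\theta)\le f_\delta(\delta,z,v,\Theta,\bar\theta). \tag{13}
$$

### 3.2 Homothetic tube

The tightened constraints protect the curve $\xi$ up to arc length $\delta$, whether or not $x$ lies in the tube.

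**Proposition 5.** *Let Assumptions 1 and 2 hold, and let $(z,v,\delta)$ satisfy (7) with $\delta\ge0$. Then, for every $x$, the curve (5) satisfies $\xi(s)\in\mathbb Z$ for $0\le s\le\min\{\delta,V\}$.*

**Proof.** We have $\xi(0)=(z,v)\in\mathbb Z$. Let $\sigma\le\min\{\delta,V\}$ be maximal with $\xi([0,\sigma])\subseteq\mathbb Z$. On $[0,\sigma]$, (6) gives
$$
(h_j\circ\xi)'=\big(\partial_xh_j+(\partial_uh_j)K\big)\gamma'\le c_j,
$$
so $h_j(\xi(\sigma))\le c_j(\sigma-\delta)$ by (7). If $\sigma<\min\{\delta,V\}$, the constraints with $c_j>0$ are strict at $\sigma$ and hence hold slightly beyond it. The others hold there by Assumption 2. This contradicts maximality. $\square$

The next result is the core of the proof.

**Theorem 6.** *Let Assumptions 1 and 2 hold. Let $(z,v,\delta,\bar\theta)$ be admissible on $[0,T]$ for a polytope $\Theta$ with $\theta\in\Theta\subseteq\Theta_0$. Let $x$ solve (1) with $u(t)=\kappa(x(t),z_t,v_t)$ and $V_\delta(x(0),z_0)\le\delta_0$. Then*
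$$
V_\delta(x(t),z_t)\le\delta_t\quad\text{and}\quad(x(t),u(t))\in\mathbb Z,\qquad t\in[0,T].
$$

**Proof.** Put $V(t)=V_\delta(x(t),z_t)$ and $e=V-\delta$. Both functions are absolutely continuous, since $V_\delta$ is locally Lipschitz. At almost every time, $\dot V$ exists and (1) and (9) hold. Fix such a time $t<T$ with $e(t)>0$ and omit it from the notation. Let $\gamma$ and $\xi$ be the curves used by the feedback at that time.

**Part I: moving the geodesic.** Evaluate the true vector field along $\xi$:
$$
F(s)=f_{\mathrm w}(\xi(s),\theta,d),\qquad s\in[0,V].
$$
By (1), (5) and (9),
$$
F'=A_{\mathrm{cl}}\gamma',\qquad F(V)=\dot x,\qquad F(0)=\dot z+w,
$$
where $w=G(z,v)(\theta-\bar\theta)+E(z)d$. Since $\gamma$ has unit speed, the chain rule gives
$$
\frac{\partial}{\partial\varepsilon}\Big|_{\varepsilon=0}\|\gamma'+\varepsilon F'\|_{M(\gamma+\varepsilon F)}=\tfrac12\,\gamma'^{\top}S(\xi,\theta,d)\,\gamma'=:\lambda(s).
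$$
The $\varepsilon$-derivative is jointly continuous in $(s,\varepsilon)$ for small $\varepsilon$. Hence the curve $\gamma+\varepsilon F$ has length $V+\varepsilon\int_0^V\lambda\,\mathrm ds+o(\varepsilon)$.

This curve runs from $z_{t+\varepsilon}+\varepsilon w+o(\varepsilon)$ to $x(t+\varepsilon)+o(\varepsilon)$. For $\varepsilon>0$, join its ends to $z_{t+\varepsilon}$ and $x(t+\varepsilon)$ by straight segments. These have lengths $\varepsilon\|w\|_{M(z)}+o(\varepsilon)$ and $o(\varepsilon)$. The total length is an upper bound for $V(t+\varepsilon)$, so
$$
\dot V\le\int_0^V\lambda\,\mathrm ds+\|w\|_{M(z)}. \tag{14}
$$

**Part II: splitting at the tube boundary.** We have $0\le\delta<V$. On $[0,\delta]$, Proposition 5 gives $\xi\in\mathbb Z$, so $\lambda\le-\rho_{\mathrm c}$ by (4).

Let $\mathbb Z_1$ be the compact set of points within Euclidean distance one of $\mathbb Z$. Recall that $\|\gamma'\|_{M(\gamma)}=1$ and $\xi'=(\gamma',K\gamma')$. By compactness, there are $C,\eta>0$, independent of $t$, such that $\lambda(s)\le C$ and $\|\xi'(s)\|\le1/\eta$ whenever $\xi(s)\in\mathbb Z_1$.

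Suppose $e<\eta$. The remaining interval $[\delta,V]$ has length $e$ and $\xi(\delta)\in\mathbb Z$, so $\xi$ cannot leave $\mathbb Z_1$ on it. Thus (14) and (13) yield
$$
\dot V\le-\rho_{\mathrm c}\delta+Ce+\|w\|_{M(z)}\le\dot\delta+Ce,
$$
that is, $\dot e\le Ce$. Lemma 4 gives $V\le\delta$ on $[0,T]$. Proposition 5 with $s=V$ then gives $(x,u)=\xi(V)\in\mathbb Z$ at every time. $\square$

### 3.3 Closed-loop properties

We can now prove [1, Thm. 12].

**Theorem 7.** *In the setting of Section 2, let Assumptions 1–3 hold, with arbitrary constants $L_{\mathbb D},L_{\mathrm G,i}\ge0$ in (8). If Problem (11) is feasible at $t=0$, then the closed loop (1), (12) has the following properties.*

1. *Problem (11) is feasible at every sampling time $t_k$.*
2. *$(x(t),u(t))\in\mathbb Z$ for all $t\ge0$.*
3. *Uniformly in $\tau\in[0,T_{\mathrm s})$,*
$$
\lim_{k\to\infty}\big\|(z^\star_{\tau|t_k},v^\star_{\tau|t_k})-\big(z_{\mathrm{ref}}(\bar\theta^\star_{t_k}),v_{\mathrm{ref}}(\bar\theta^\star_{t_k})\big)\big\|=0.
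$$

**Proof. Part I: feasibility and constraints.** Suppose (11) is feasible at $t_k$, with minimizer $(z,v,\delta,\bar\theta)$. By (3) and Theorem 6, the constraints hold on $[t_k,t_{k+1})$, and
$$
V_\delta(x(t_{k+1}),z_{T_{\mathrm s}})\le\delta_{T_{\mathrm s}}. \tag{15}
$$
Extend the minimizer to $[0,T_{\mathrm f}+T_{\mathrm s}]$ with the input $k_{\mathrm f}(z_{T_{\mathrm f}},\bar\theta)$. By Assumption 3, the extension is admissible for $\Theta_k$ and ends in $\mathbb X_{\mathrm f}$.

On $[T_{\mathrm s},T_{\mathrm f}+T_{\mathrm s}]$, keep $z,v,\bar\theta$ and let $\hat\delta$ solve the scaling equation in (9) for $\Theta_{k+1}$, with $\hat\delta_{T_{\mathrm s}}=\delta_{T_{\mathrm s}}$. By (3) and (13),
$$
\frac{\mathrm d}{\mathrm d\tau}(\hat\delta-\delta)\le f_\delta(\hat\delta,z,v,\Theta_{k+1},\bar\theta)-f_\delta(\delta,z,v,\Theta_{k+1},\bar\theta).
$$
Since $f_\delta$ is Lipschitz in its first argument, Lemma 4 gives $0\le\hat\delta\le\delta$.

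Consequently, $(z,v,\hat\delta,\bar\theta)$ satisfies (7) because $c_j\ge0$, the terminal constraint by (10c), and the initial constraint by (15). After a time shift by $T_{\mathrm s}$, it is feasible at $t_{k+1}$. Induction proves claims 1 and 2.

**Part II: convergence.** Let $g_k(\tau)=\ell(z^\star_{\tau|t_k},v^\star_{\tau|t_k},\bar\theta^\star_{t_k})\ge0$. The candidate from Part I and (10b) give
$$
0\le J_{k+1}\le J_k-\int_0^{T_{\mathrm s}}g_k\,\mathrm d\tau,
$$
so these integrals tend to zero.

On $[0,T_{\mathrm s})$ the nominal input is constant, so $\dot g_k=2(z-z_{\mathrm{ref}})^\top Qf_{\mathrm w}(z,v,\bar\theta,0)$ along the $k$-th minimizer. Compactness of $\mathbb Z\times\Theta_0$ gives $|\dot g_k|\le\Lambda$ with $\Lambda$ independent of $k$. Averaging over a subinterval of length $\varepsilon<T_{\mathrm s}$ that contains $\tau$, we get
$$
g_k(\tau)\le\frac1\varepsilon\int_0^{T_{\mathrm s}}g_k\,\mathrm d\tilde\tau+\Lambda\varepsilon.
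$$
Letting $k\to\infty$ and then $\varepsilon\to0$ shows that $g_k\to0$ uniformly on $[0,T_{\mathrm s})$. Since $Q,R\succ0$, claim 3 follows. $\square$

### 3.4 Discussion

*Comparison with the original proof:* The appendix of [1] interpolates $(\theta,d)$ along the geodesic, differentiates $M^{1/2}G$ and $M^{1/2}E$ along it, bounds the variation of both, and converts an energy inequality into one for the distance. Part I of the proof of Theorem 6 needs none of these steps. Because $(\theta,d)$ is constant along the curve, the identity $F'=A_{\mathrm{cl}}\gamma'$ has no forcing term to estimate.

*Regularity:* The argument in [1] uses the partial derivatives of $V_\delta$, which need not exist at $x=z$ or where geodesics are not unique. It also infers $\dot e>0$ at a time of exit from the tube, which does not cover a tangential exit such as $e(t)=t^2$. Neither issue arises here. Inequality (14) only requires a competing curve, and Lemma 4 covers tangential exits.

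*Tube propagation:* With all Lipschitz constants set to zero, (8) becomes
$$
\dot\delta=-\rho_{\mathrm c}\delta+\max_{\vartheta\in\operatorname{vert}\Theta,\ d\in\operatorname{vert}\mathbb D}\|G(z,v)(\vartheta-\bar\theta)+E(z)d\|_{M(z)}. \tag{16}
$$
Theorem 7 applies to this equation, which is linear in $\delta$ and retains the full contraction rate. The offline computation of $L_{\mathbb D}$ and $L_{\mathrm G,i}$ can therefore be omitted.

## 4 Examples

The following examples are not needed for the proof. Both are scalar and use $M=1$, $K=0$, $\rho_{\mathrm c}=1$ and the reference $(0,0)$.

#### Effect of the Lipschitz constants

Consider $\dot x=-\theta x+u+d$ with $\Theta_0=[1,5]$, $\mathbb D=[-1,1]$ and the constraints $\pm x-2\le0$, $\pm u-1\le0$. Assumptions 1 and 2 hold.

The constants of [1] are $L_{\mathbb D}=0$ and $L_{\mathrm G,1}=1$. For $\Theta=\Theta_0$ and any $\bar\theta$, they give $\dot\delta\ge\delta+1$, whereas (7) forces $\delta\le2$. Hence no terminal set satisfying Assumption 3 contains a point with $\Theta=\Theta_0$, and (11) is infeasible for every initial state.

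With (16), the prediction $z=v=0$ gives $\dot\delta=1-\delta$. Assumption 3 holds with
$$
\mathbb X_{\mathrm f}=\{z=0,\ 0\le\delta\le2\},\qquad k_{\mathrm f}=0,\qquad \ell_{\mathrm f}=0, \tag{17}
$$
and (11) is feasible whenever $|x(0)|\le2$. The boundary of this tube is attained: $\theta=1$, $d\equiv1$ and $x(0)=\delta_0$ give $x(t)=\delta_t$.

#### Assumption 2 cannot be dropped

Consider $\dot x=-x+u+d$ with $\Theta_0=\{0\}$, $\mathbb D=[-2,2]$ and
$$
h_1=\big(\max\{0,\,x^2+u^2-1\}\big)^2,\qquad h_2=x-2.
$$
Then $\mathbb Z$ is the unit disc, $c_1=0$ and $c_2=1$. The constants of [1] vanish, so $f_\delta=2-\delta$. Assumption 1 holds, and Assumption 3 holds with (17).

For $x(0)=2$, Problem (11) has the unique minimizer $z=v=0$, $\delta\equiv2$. With $d\equiv2$, the closed loop stays at $x=2$ and violates $h_1\le0$ at all times. Thus any valid version of [1, Thm. 12] needs some condition on the constraints with $c_j=0$.

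## 5 Conclusion

Under the hypotheses of [1], with its treatment of zero tightening constants made explicit, the closed-loop guarantees follow from one variation of length, a scalar Gronwall inequality and the usual shifted candidate. Moving the geodesic with the true dynamics removes the perturbation estimates from the proof and allows the corresponding constants to be removed from the controller.
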